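# DCM Bandits without the Termination Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dependent click model (DCM), a user reads a list of $K$ out of $L$ items from the top and clicks on the attractive ones. After each click, the user leaves satisfied with a probability that depends on the position. DCM bandits learn to maximize satisfaction from clicks, assuming that the order of these termination probabilities is known. We ask how much of this assumption is needed, and show that it comes down to one number, the rank of the last position. Without this number the $n$-step regret is linear in general, and we determine its optimal coefficient instance by instance. With it, the minimax regret is $0$, $\tilde\Theta(\sqrt n)$, $\tilde\Theta(n^{2/3})$ or $\Theta(n)$, according to an explicit condition on the attraction probabilities. One efficient algorithm handles both settings. When a constant fraction of sessions has no click, we prove lower bounds that match its dependence on $n$, $K$, $L$ and the attraction probabilities, up to logarithmic factors and, in the first setting, one term that does not grow with $n$.

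## 1. Introduction

Online learning to rank uses a model of the user to turn clicks into better lists. The cascade model allows one click per session, and that click is the reward. Its regret is well understood (Kveton et al., 2015; Combes et al., 2015; Vial et al., 2022). The DCM (Guo et al., 2009) allows several clicks, and its reward, the satisfaction of the user, is hidden. Katariya et al. (2016) introduced DCM bandits. They noted that the best list depends on the termination probabilities only through their order, and gave this order to the learner.

This assumption concerns the part of the model that is not observed. It is also not a formality: in the DCMs that Katariya et al. fitted to search logs, higher positions are not always more terminating. We therefore ask which part of the order must be given, which part can be learned, and at what cost.

The answer comes from one feature of the DCM. The only evidence that a click did not satisfy the user is another click further down. Nothing lies below the last position, so its termination probability cannot be learned at all. Any other position can be learned only while attractive items are placed below it, and the best list may have none there.

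We make four contributions. First, we find the exact linear rate of regret when nothing is known about the order. Second, we propose an algorithm, $\mathtt{dcmTwin}$, that attains this rate and has sublinear regret if it is told the rank of the last position. Both claims hold whenever two items have positive attraction probability and no item attracts surely. Third, we prove lower bounds on the sublinear terms. Finally, we classify the minimax regret for every attraction vector with entries below one and every rank.

We write $[m]=\{1,\dots,m\}$, and $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. A bound with a zero denominator is infinite.

## 2. Background

Let $L\ge K\ge3$. A *list* $A=(a_1,\dots,a_K)$ consists of distinct items of $[L]$. The DCM has attraction probabilities $w\in[0,1]^L$ and termination probabilities $v\in[0,1]^K$. The user starts at position $1$ and, on reaching position $k$, clicks with probability $w(a_k)$. After such a click the user leaves satisfied with probability $v(k)$. In all other cases the user moves on. All these choices are independent, so the probability of satisfaction is
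$$f(A,w,v)=1-\prod_{k=1}^K\bigl(1-v(k)w(a_k)\bigr).$$

We use two properties of $f$ (Katariya et al., 2016, Lemma 1 and the proof of Lemma 3).

**Monotonicity.** Raising one product $v(k)w(a_k)$ by $\epsilon$ raises $f$ by an amount in $[0,\epsilon]$.

**Exchange.** Swapping the items at positions $j$ and $k$ raises $f$ by
$$\bigl(v(j)-v(k)\bigr)\bigl(w(a_k)-w(a_j)\bigr)\prod_{i\ne j,k}\bigl(1-v(i)w(a_i)\bigr).\tag{1}$$
Thus a best list matches the $K$ most attractive items to the positions in sorted order.

Let $w_1\ge\dots\ge w_L$ be the sorted entries of $w$. We assume $w_1<1$ and set
$$\alpha=\prod_{k<K}(1-w_k),\qquad W=\sum_{k\le K}w_k\le\log(e/\alpha),\qquad \kappa=\frac{\log(e/\alpha)}{\alpha}.$$
In any list, each position is reached with no earlier click with probability at least $\alpha$. The product in (1) is also at least $\alpha$. The bounds of Katariya et al. involve the quantity $(1-w_1)^{K-1}\le\alpha$.

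## 3. Learning without the Order

We define the problem (Section 3.1), separate what clicks hide from what they reveal (Sections 3.2 and 3.3), and give the algorithm (Section 3.4).

### 3.1 Setting

In each of $n$ steps, the learner shows a list to a new user and observes only the clicks. The regret $R(n)$ is the expected sum, over the lists $A$ shown, of $\max_{A'}f(A',w,v)-f(A,w,v)$.

Write $v=(u,\theta)$, where $\theta=v(K)$. Let $u_1\ge\dots\ge u_{K-1}$ be the sorted entries of $u$, and put $u_0=1$ and $u_K=0$. The last position has *rank* $r\in[K]$ if $u_{r-1}\ge\theta\ge u_r$. With ties, several ranks are valid.

A *blind* learner is told nothing about $v$. An *anchored* learner is told one valid rank $r$.

### 3.2 The Last Position Is Invisible

Fix $w$ and $u$. Put the $i$-th most attractive item last, and match the other top $K$ items to the other positions in sorted order. The reward is
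$$G_i(\theta)=1-(1-\theta w_i)\prod_{k<i}(1-u_kw_k)\prod_{k=i}^{K-1}(1-u_kw_{k+1}).$$
The optimal reward is $F(\theta)=\max_iG_i(\theta)$, and any valid rank attains the maximum. Each $G_i$ is affine, so $F$ is convex. Its distance below its chord defines
$$J(\lambda)=(1-\lambda)F(0)+\lambda F(1)-F(\lambda),\qquad \rho=\max_{\lambda\in[0,1]}J(\lambda).$$

**Proposition 1.** *Let $R_\theta(n)$ be the regret of a blind learner on $(w,u,\theta)$. Even if the learner knows $w$ and $u$,*
$$\max\{R_0(n),R_1(n)\}\ge nJ(\lambda)+R_\lambda(n)\quad\text{for all }\lambda\in[0,1].$$
*In particular, $\max\{R_0(n),R_1(n)\}\ge\rho n$.*

*Proof.* The law of the clicks does not involve $\theta$, so neither does the law of the lists shown. The expected total reward is therefore affine in $\theta$. This gives $(1-\lambda)R_0(n)+\lambda R_1(n)=nJ(\lambda)+R_\lambda(n)$. ∎

Randomization meets this bound when $w$ and $u$ are known.

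**Lemma 1.** *There is a distribution $\mu$ on at most two ranks, called the hedge, such that $F(\theta)-\sum_i\mu(i)G_i(\theta)\le\rho$ for all $\theta$. Moreover, $\rho\le w_1/4$, and $\rho>0$ whenever $w_1>w_K$ and $u\in(0,1)^{K-1}$.*

For example, let $K=L=3$, $w=(\frac12,\frac14,0)$ and $u=(\frac12,\frac12)$. Then $F(0)=F(\frac12)=\frac{11}{32}$ and $F(1)=\frac{18}{32}$, so $\rho=\frac7{64}$. A hedge puts either the best or the worst item last, with equal probability.

### 3.3 Learning the Other Positions

After a click at position $j<K$, another click follows with probability $(1-u(j))s$, where $s=1-\prod_{k>j}(1-w(a_k))$. The factor $s$ is unknown and changes with the list. We cancel it by showing the same list to two users.

Consider the event that the first user clicks at $j$ and the second user clicks nowhere in positions $1,\dots,j$. Let $\chi(j)$ indicate that this event occurs and the first user clicks below $j$. Let $\psi(j)$ indicate that it occurs and the second user clicks below $j$. On this event the second user surely reaches position $j+1$. Hence, for every list,
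$$\mathbb E\chi(j)=(1-u(j))\,\mathbb E\psi(j),\qquad \mathbb E\psi(j)\ge\alpha^2\,w(a_j)\sum_{k>j}w(a_k).\tag{2}$$
The inequality holds because a user's first click is at $k$ with probability at least $\alpha w(a_k)$. Since the ratio in (2) is the same for all lists, observations from different lists can be pooled.

### 3.4 $\mathtt{dcmTwin}$ Algorithm

The algorithm runs in $\lceil n/2\rceil$ *episodes*, each of which shows one list to two users. If $n$ is odd, the last episode is cut short. It keeps four counts over past episodes:

- $N(e)$ counts episodes in which $e$ was listed and the second user clicked nothing above it.
- $S(e)$ counts those among them in which the second user clicked $e$.
- $X(j)$ and $Y(j)$ are the sums of $\chi(j)$ and $\psi(j)$.

Let $\ell=\log(8Ln^2)$ and $\beta(s)=\sqrt{\ell(s+\ell)}$. For each item and each position $j<K$, respectively, define
$$x=\frac{S-10\beta(S)}{N},\quad U=\frac{S+10\beta(S)}{N};\qquad \bar u=1-\frac{X-15\beta(Y)}{Y},\quad \delta=\frac{30\beta(Y)}{Y}.$$
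All four are clipped to $[0,1]$. A zero denominator gives $x=0$ and $U=\bar u=\delta=1$.

**Algorithm 1: one episode of $\mathtt{dcmTwin}$.**

1. *Select.* Take the $K$ items with the largest $U$. Label them $e_1,\dots,e_K$ so that $x_k=x(e_k)$ is nonincreasing in $k$. Sort the first $K-1$ positions as $\sigma_1,\dots,\sigma_{K-1}$ by nonincreasing $\bar u$. Let $A^i$ be the list with $e_i$ last and the other selected items, in order, at $\sigma_1,\dots,\sigma_{K-1}$. Let $x^i(j)$ be the value of $x$ for the item at position $j$ of $A^i$.
2. *Plan.* If anchored, let $\mu$ be the point mass at $r$, and let $d=x^r$. If blind, let $\mu$ be the hedge for the parameters $(x_1,\dots,x_K)$ and $\bar u$, and let $d=x^K$. Set $D=\sum_{j<K}d(j)\delta(j)$.
3. *Randomize.* Draw $i\sim\mu$. Independently draw $h\in\{1,2,\infty\}$, where $h\in\{1,2\}$ has probability $\eta_h=\min\{\frac14,D/x_h\}$, or $0$ if $x_h=0$.
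4. *Show.* If $h>i$, show $A^i$. Otherwise show the *probe* $P^h$, which is $A^K$ with $e_h$ and $e_K$ swapped. Update the counts.

A probe moves a good item to the bottom, where it detects unsatisfied users. The probabilities $\eta_h$ keep the cost of probing proportional to the current uncertainty $D$, so no exploration rate needs tuning. An episode takes $O(L\log L+K^2)$ time.

## 4. Analysis

Section 4.1 bounds the regret of $\mathtt{dcmTwin}$. Section 4.2 gives lower bounds, and Section 4.3 classifies all attraction vectors. The lemmas are proved in Appendix A.

### 4.1 Upper Bound

A subscript $t$ denotes a value used in episode $t$. Let $H_t(e)$ be the number of earlier episodes that listed $e$. Let $\varepsilon_t$ be the sum of $U_t(e)-x_t(e)$ over the selected items. Let $I_t(j)$ be the conditional expectation, given the past, of $w(a_j)\sum_{k>j}w(a_k)$ for the list shown in episode $t$.

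**Lemma 2.** *On an event $\mathcal E$ of probability at least $1-1/n$, for all $t$, $e$ and $j<K$, we have $x_t(e)\le w(e)\le U_t(e)$ and $0\le\bar u_t(j)-u(j)\le\delta_t(j)$. Moreover, with $b_t(e)=\ell/(\alpha(H_t(e)+1))$,*
$$U_t(e)-x_t(e)\lesssim\sqrt{w(e)b_t(e)}+b_t(e),\qquad \delta_t(j)\lesssim\sqrt{\frac{\ell}{\ell+\alpha^2\sum_{\tau<t}I_\tau(j)}}.$$

**Lemma 3.** *On $\mathcal E$, the following hold.*

*(a) If $n\ge L$, then $\sum_t\varepsilon_t\lesssim\kappa\ell^2\sqrt{Ln}$.*

*(b) For $i\in[K]$, the number of episodes with $x_i<w_i/2$ is $\lesssim\frac{\ell}{\alpha w_i}\bigl(\frac{L}{K-i+1}+i\bigr)$.*

**Lemma 4.** *On $\mathcal E$, the following hold for nonnegative weights $z$ and positive numbers $\gamma_j,\gamma$.*

*(a) If $\sum_{j<K}z_t(j)\le W$ and $I_t(j)\ge\gamma_jz_t(j)$ for all $t$ and $j<K$, then*
$$\sum_t\sum_{j<K}z_t(j)\delta_t(j)\lesssim\kappa\sqrt{\ell n\textstyle\sum_j1/\gamma_j}.$$

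*(b) If $z_t\le1$ and $I_t(j)\ge\gamma z_t$ for all $t$ and $j<K$, then $\sum_tz_t\max_j\delta_t(j)\lesssim\kappa\sqrt{\ell n/\gamma}$.*

We can now state the main upper bound.

**Theorem 1.** *Let*
$$\Phi_1=K^{1/3}n^{2/3}+\sqrt{\frac{Kn}{w_2}}+\frac{L}{Kw_2},\qquad \Phi_2=\sqrt{\frac n{w_L}},\qquad \Phi_3=\sqrt{\frac{Kn}{w_r}}+\frac L{w_r}.$$
*For an absolute constant $C$ and every instance, $\mathtt{dcmTwin}$ satisfies*
$$R(n)\le\rho n+C\kappa\ell^2\bigl(\sqrt{Ln}+\min\{\Phi_1,\Phi_2\}\bigr)\quad\text{if blind},$$
$$R(n)\le C\kappa\ell^2\bigl(\sqrt{Ln}+\min\{\Phi_1,\Phi_2,\Phi_3\}\bigr)\quad\text{if anchored}.$$

*Proof.* Assume $n\ge L$, as otherwise $R(n)\le n\le\sqrt{Ln}$. We sum the conditional expected regrets of the steps. The complement of $\mathcal E$ contributes at most $1$, so we work on $\mathcal E$.

**One episode.** Let $\hat G_i(\lambda)=f(A^i,x,(\bar u,\lambda))$. This is $G_i$ for the parameters $(x_1,\dots,x_K)$ and $\bar u$. Define $\hat F$ and $\hat\rho$ accordingly.

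The $k$-th largest value of $U$ is at least $w_k$ and at least $x_k$, and its excesses over $x_k$ sum to $\varepsilon$. The sorted entries of $\bar u$ dominate those of $u$. By monotonicity,
$$G_i(\lambda)\le\hat G_i(\lambda)+\varepsilon.\tag{3}$$
We have $x^i(j)\le d(j)$ for $j<K$, for all $i$ if blind and for $i=r$ if anchored. For these $i$,
$$\hat G_i(\lambda)\le f(A^i,x,(u,\lambda))+D\le F(\lambda)+D.\tag{4}$$

If $h\le i$, passing from $A^i$ to $P^h$ can lower the value of $x$ only at position $\sigma_h$, and by at most $x_h$. So probing lowers the expectation of $f(\cdot,x,v)$ by at most $\eta_1x_1+\eta_2x_2\le2D$. Since $w\ge x$, (4) shows that the expected reward of each step is at least
$$\textstyle\sum_i\mu(i)\hat G_i(\theta)-3D.$$

If anchored, (3) bounds the regret of the step by $\varepsilon+3D$. If blind, (3) and (4) give $F-\varepsilon\le\hat F\le F+D$, and hence $\hat\rho\le\rho+\varepsilon+D$. By Lemma 1, the regret of the step is then at most
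$$\varepsilon+\hat\rho+3D\le\rho+2\varepsilon+4D.$$
Lemma 3(a) controls $\sum_t\varepsilon_t$. It remains to bound $\sum_tD_t$ in three ways.

**The bound $\Phi_1$.** If $h=1$, then $e_1$ is last and $e_k$ is at $\sigma_k$ for $2\le k<K$. If $h=2$, then $e_1$ and $e_2$ occupy $\sigma_1$ and the last position in some order, whether or not a probe is shown. Since $\eta_hx_h=\min\{x_h/4,D\}$ and $d(\sigma_k)\le x_k$,
$$I(j)\ge d(j)\min\{x_2/4,D\}\quad\text{for all }j<K.\tag{5}$$

Let $s=(K/n)^{1/3}$. Episodes with $D_t<s$ contribute at most $ns=K^{1/3}n^{2/3}$. Episodes with $x_2<w_2/2$ contribute $\lesssim\kappa\ell L/(Kw_2)$, by Lemma 3(b) and $D_t\le W$.

Put $z_t=d_t$ in the remaining episodes and $z_t=0$ elsewhere. By (5), Lemma 4(a) applies with $\gamma_j=\min\{w_2/8,s\}$. It bounds the remaining contribution by a constant times
$$\kappa\sqrt\ell\,\bigl(\sqrt{Kn/w_2}+K^{1/3}n^{2/3}\bigr).$$

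**The bound $\Phi_2$.** Let $z(j)=\sum_i\mu(i)x^i(j)$ for $j\in[K]$. With probability at least $\frac12$ we have $h=\infty$, and every item has attraction at least $w_L$. Therefore, for $j<K$,
$$I(j)\ge\tfrac12(K-j)w_Lz(j)\qquad\text{and}\qquad I(j)\ge\tfrac12w_Lz(K).$$
For $i$ in the support of $\mu$, the differences $d(j)-x^i(j)$, $j<K$, are nonnegative. They vanish if anchored, and sum to $x_i-x_K\le x^i(K)$ if blind. Averaging over $i$ gives
$$D\le\sum_{j<K}z(j)\delta(j)+z(K)\max_j\delta(j).$$
The two parts of Lemma 4, with $\sum_{j<K}1/(K-j)\le\ell$, yield $\sum_tD_t\lesssim\kappa\ell\sqrt{n/w_L}$.

**The bound $\Phi_3$.** Suppose that the learner is anchored. Episodes with $x_r<w_r/2$ contribute $\lesssim\kappa\ell L/w_r$ by Lemma 3(b). In the others, $A^r$ is shown with probability at least $\frac12$, so $I(j)\ge d(j)w_r/4$. By Lemma 4(a), they contribute $\lesssim\kappa\sqrt{\ell Kn/w_r}$. ∎

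### 4.2 Lower Bound

The quantity in (2) also limits what any learner can find out.

**Lemma 5.** *Let two instances share $w$, and let their vectors $u$ differ only at $j<K$, by $\Delta$, with both values in $[\frac18,\frac78]$. The KL divergence between their click distributions on a list $A$ is at most $10\Delta^2w(a_j)\sum_{k>j}w(a_k)$.*

Let $K\ge4$. We use two families of instances. Each has a set $\mathcal C$ of $m\ge K/2$ candidate positions. The vector $u^0$ equals $\frac34$ on $\mathcal C$. For $j\in\mathcal C$, the vector $u^j$ is $u^0$ with coordinate $j$ raised by $\Delta\le\frac18$.

- **Family I.** Here $\mathcal C=[K-1]$, $w_1=\frac12$ and $w_2+\dots+w_K\le\frac14$. A list *hits* $j$ if the best item is at position $j$.
- **Family II.** Here $\mathcal C=\{2,\dots,K-1\}$, $u^0(1)=1$ and $w=(\frac12,\frac12,0,\dots,0)$. A list *hits* $j$ if the two attractive items are at positions $1$ and $j$. It is *wasteful* if neither is at position $1$.

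**Lemma 6.** *In both families there is $g\ge\Delta/8$ with the following properties. Under $(u^j,\frac34)$, every list that does not hit $j$ has regret at least $g$, and $\rho\le J(\frac34)+g/4$. Under $(u^0,\frac34)$, we have $\rho=J(\frac34)$, and in Family II every wasteful list has regret at least $\frac1{16}$.*

For $0<p\le\frac14$ and $0<q\le\frac1{4K}$, define the classes of instances
$$\mathcal P_p=\{\alpha\ge\tfrac14,\ w_2\ge p\},\qquad \mathcal Q_q=\{\alpha\ge\tfrac14,\ w_L\ge q\}.$$
The next lemma adapts the cascade lower bound of Vial et al. (2022) to these classes.

**Lemma 7.** *Let $K\ge4$, $L\ge3K$ and $v=(1,\dots,1)$. Every learner has regret $\gtrsim\min\{n,\sqrt{Ln}\}$ on some instance of $\mathcal P_p\cap\mathcal Q_q$ with this $v$.*

**Theorem 2.** *Let $K\ge4$ and $L\ge3K$. For every anchored learner, there are instances with $r=K$ in $\mathcal P_p$ and in $\mathcal Q_q$ on which, respectively,*
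$$R(n)\gtrsim\min\Bigl\{n,\ \sqrt{Ln}+K^{1/3}n^{2/3}+\sqrt{Kn/p}+\frac{L}{Kp}\Bigr\},$$
$$R(n)\gtrsim\min\bigl\{n,\ \sqrt{Ln}+\sqrt{n/q}\bigr\}.$$
*For every blind learner, there are instances in these classes on which $R(n)-\rho n$ obeys the same bounds, with the term $L/(Kp)$ omitted.*

*Proof.* It suffices to obtain each term separately, capped at $n$. Lemma 7 gives $\sqrt{Ln}$ in both settings. Indeed, when $u=(1,\dots,1)$, rank $K$ is valid for every $\theta$, so $F$ is affine and $\rho=0$.

In Families I and II, rank $K$ is valid at $\theta=\frac34$. Define the *loss* of an anchored learner as $R_{3/4}(n)$, and that of a blind learner as $\max\{R_0(n),R_1(n)\}-\rho n$. Let $\mathbb P_j$ be the law of the history under $u^j$.

Suppose that some law $\mathbb P$ on histories satisfies
$$\frac1m\sum_{j\in\mathcal C}\mathrm{TV}(\mathbb P,\mathbb P_j)\le\frac18.\tag{6}$$
A list hits at most one position. So for some $j$, the expected number of hits of $j$ under $\mathbb P_j$ is at most $n/m+n/8\le5n/8$. For this $j$, Lemma 6 gives $R_{3/4}(n)\ge3gn/8$. By Proposition 1 and Lemma 6, the loss in either setting is at least $gn/8\ge\Delta n/64$.

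Let $\mathcal I$ be the expected sum of $\sum_{j\in\mathcal C}w(a_j)\sum_{k>j}w(a_k)$ over all steps under $\mathbb P_0$. Take $\mathbb P=\mathbb P_0$. By Lemma 5, the chain rule, Pinsker's inequality and Jensen's inequality, the left side of (6) is at most $\sqrt{5\Delta^2\mathcal I/m}$. Choosing $\Delta=\min\{\frac18,\sqrt{m/(320\mathcal I)}\}$ gives
$$\text{loss}\gtrsim n\min\{1,\sqrt{K/\mathcal I}\}.\tag{7}$$

We apply this to three attraction vectors, all with $\alpha\ge\frac14$.

- In Family I with $w=(\frac12,p,0,\dots,0)$, we have $\mathcal I\le np/2$. This gives $\sqrt{Kn/p}$.
- In Family I with $w=(\frac12,q,\dots,q)$, we have $\mathcal I\le nKq$. This gives $\sqrt{n/q}$.
- In Family II, only wasteful lists contribute to $\mathcal I$. Let $M$ be their expected number under $\mathbb P_0$, so that $\mathcal I\le M/4$. If $M\ge K^{1/3}n^{2/3}$, the loss under $u^0$ is at least $M/16$, by Lemma 6 and Proposition 1. Otherwise (7) gives $K^{1/3}n^{2/3}$.

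For the last term, let $n'=\min\{n,\lfloor(L-1)/(8Kp)\rfloor\}\ge1$. Let $\mathbb P$ be the law of the first $n'$ steps when $w=(\frac12,0,\dots,0)$. This law does not depend on $u$. Under it, some item $e$ of zero attraction is listed at most $Kn'/(L-1)$ times in expectation.

Raise $w(e)$ to $p$, which gives Family I. Under any $u^j$, the new run can be coupled to agree with the old one until $e$ is both listed and attractive. This happens within $n'$ steps with probability at most $pKn'/(L-1)\le\frac18$. So (6) holds at horizon $n'$ with $\Delta=\frac18$, and an anchored learner has $R(n)\ge R(n')\gtrsim n'$. ∎

### 4.3 Four Regimes

Now fix $K$, $L$, $w$ and $r$. Let $R^*(n)$ be the minimax regret over all $v$ for which rank $r$ is valid, among learners that know $w$ and $r$. This isolates the cost of learning the rest of the order. Constants in this subsection may depend on the fixed quantities.

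**Theorem 3.** *Let $y_1\ge\dots\ge y_{K-1}$ be $w_1,\dots,w_K$ with the $r$-th entry deleted. If $y_1=y_{K-1}$, then $R^*(n)=0$. Otherwise,*
$$R^*(n)=\begin{cases}\tilde\Theta(\sqrt n)&\text{if }w_r>0,\\ \tilde\Theta(n^{2/3})&\text{if }w_r=0<w_2,\\ \Theta(n)&\text{if }w_2=0.\end{cases}$$
*$\mathtt{dcmTwin}$ attains these three rates without knowing $w$.*

*Proof.* If $y_1=y_{K-1}$, any arrangement of the top $K$ items with the $r$-th one last is optimal. Otherwise the upper bounds follow from Theorem 1 and $R(n)\le n$, and we prove the lower bounds.

Let $i$ be the largest index with $y_i>y_{i+1}$. Set $u(K-2)=\frac12$ and $u(K-1)=\frac12\pm\Delta$. Give the first $K-3$ positions fixed distinct values in $(0,1)\setminus\{\frac12\}$, exactly $i-1$ of them above $\frac12$. If $r=i+1$, put $\theta=\frac12\pm\Delta/2$. Otherwise fix $\theta\in(0,1)$ of rank $r$ that differs from all entries of $u$ at $\Delta=0$.

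This defines two vectors $v^\pm$. For $\Delta$ below a constant $\Delta_0\le\frac19$, both have rank $r$, and the entries of each are at least $\Delta/2$ apart.

An optimal list has attraction $y_i$ at position $K-1$ under $v^+$, and $y_{i+1}$ under $v^-$. By (1), a list that is not a sorted matching of the top $K$ attractions gains at least $c\Delta$ from one swap or one replacement, for a constant $c>0$. So every list has regret at least $c\Delta$ under one of the two vectors.

Call a list *informative* if its last two items both have positive attraction. Let $M$ be the expected number of informative lists shown under $v^+$. By Lemma 5, the KL divergence between the two laws of the history is at most $40\Delta^2M$. Pinsker's inequality then gives
$$\Delta^2M\le\tfrac1{80}\quad\Longrightarrow\quad R^+(n)+R^-(n)\ge c\Delta n/2.\tag{8}$$
Since $M\le n$, the choice $\Delta\asymp n^{-1/2}$ gives $\Omega(\sqrt n)$. If $w_2=0$, then $M=0$, and a constant $\Delta$ gives $\Omega(n)$.

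Finally, let $w_r=0<w_2$, and let $m<r$ be the number of items with positive attraction. We show that for small $\Delta$, every informative list has regret bounded below by a constant under $v^+$.

- If $m=K-1$, then $r=K>i+1$, so $\theta$ is below all other entries by a constant. The list contains an item of zero attraction. Swapping it with the last item gains a constant.
- If $m\le K-2$, then $i=m$. Among the first $K-3$ positions, $m-1$ have values above $\frac12$, and at most $m-2$ attractive items remain for them. One of them holds an item of zero attraction. Swapping it with the item at position $K-1$ gains a constant.

Take $\Delta$ to be a small multiple of $n^{-1/3}$. If $M\ge n^{2/3}$, then $R^+(n)=\Omega(n^{2/3})$. Otherwise (8) gives the same order. ∎

### 4.4 Discussion

By Proposition 1 and Theorem 1, the best guarantee of a blind learner over $\theta$ is $\rho n+\tilde O(n^{2/3})$, for every $(w,u)$ with $w_2>0$. Knowing $w$ and $u$ exactly would not lower $\rho$. Knowing $r$ removes the linear term.

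Thus a hint with $K$ possible values replaces one with $K!$ values. No two ranks can be merged. To see this, take distinct attractions, distinct entries of $u$ in $(0,1)$, and values of $\theta$ inside two different rank intervals. The clicks have the same law in both instances, and no list is optimal in both.

On $\mathcal P_p$ and $\mathcal Q_q$ we have $\kappa<10$. So in the anchored setting, Theorems 1 and 2 match up to $\ell^2$ at every horizon. In the blind setting they match for the excess $R(n)-\rho n$, at every horizon on $\mathcal Q_q$ and for $n\ge L^2/(K^3p)$ on $\mathcal P_p$.

When $q\ge1/L$, the anchored minimax regret on $\mathcal Q_q$ is $\tilde\Theta(\min\{n,\sqrt{Ln}\})$. By Lemma 7, knowing all of $v$ would improve this by at most logarithmic factors.

## 5. Related Work

The closest work is that of Katariya et al. (2016), who study gap-dependent regret when the whole order is known. Cao et al. (2020) add user fatigue to the DCM. Wang et al. (2026) study multiplayer DCM bandits and report that the order need not be known when termination probabilities are small. Their algorithms rank items by attraction and do not estimate the order of the positions. With click feedback alone, the two-instance obstruction in Section 4.4 applies however small the termination probabilities are.

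Vial et al. (2022) showed that the minimax regret of cascading bandits is $\tilde\Theta(\sqrt{Ln})$. Our use of variance-sensitive confidence bounds for the items follows their work. Zoghi et al. (2017) and Lattimore et al. (2018) learn in broad classes of click models. Komiyama et al. (2017) and Gauthier et al. (2021) learn unknown position effects in the position-based model. In these papers the reward is the observed number of clicks.

The four rates in Theorem 3 are those of finite partial monitoring (Bartók et al., 2014). Our theorem decides which one occurs under the product distributions of the DCM. Family II resembles bandits with paid observations (Seldin et al., 2014). Adapting to easy and hard regimes with one algorithm has a precedent in Kirschner et al. (2020).

Rustichini (1999) proposed a benchmark for games with indistinguishable environments, based on the worst-case reward among them. Kwon and Perchet (2017) and Lattimore (2022) study its rates. Our $\rho$ uses worst-case regret instead, as in Manski's (2007) treatment choice under partial identification, where the optimal rule also randomizes. Lemma 1 is an instance of this minimax argument. A direct use of general partial monitoring algorithms would treat each of the $L!/(L-K)!$ lists as an action.

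## 6. Conclusions

The order assumption in DCM bandits has two parts. The rank of the last position cannot be learned, and not knowing it costs $\rho$ per step. The order of the other positions can be learned. This costs about $\sqrt n$ if the best list ends with an item of positive attraction, and about $n^{2/3}$ if such an item must be moved there.

We have not determined the optimal dependence on $\alpha$, which matters when almost every session has a click. We also leave open the logarithmic factors, and whether a blind learner needs the term $L/(Kw_2)$. Our results are theoretical, and we have not evaluated $\mathtt{dcmTwin}$ on click logs.

## A. Proofs

We write $\mathrm{kl}$ for the Bernoulli KL divergence and use $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

### Proof of Lemma 1

The function $J$ is concave and vanishes at $0$ and $1$, so it has an interior maximizer $\lambda^*$. The chord slope $F(1)-F(0)$ is a subgradient of $F$ at $\lambda^*$. It is therefore a convex combination of the slopes of two lines $G_i$ that touch $F$ there. The corresponding mixture is parallel to the chord and lies $\rho$ below it. Since $F$ lies below the chord, this mixture is a hedge.

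For $\lambda\in(0,1)$, $J(\lambda)$ equals $\lambda(1-\lambda)$ times the difference between the average slopes of $F$ on $[\lambda,1]$ and $[0,\lambda]$. All slopes lie in $[0,w_1]$, so $\rho\le w_1/4$.

Suppose that $\rho=0$ and $u\in(0,1)^{K-1}$. Then $F$ is affine, so a list that is optimal at $\theta=\frac12$ is optimal for all $\theta$. By (1) at $\theta=0$ and $\theta=1$, all its items are equally attractive. At $\theta=1$ it must consist of $K$ most attractive items. Hence $w_1=w_K$. ∎

### Proof of Lemma 2

We use Freedman's (1975) argument. Let $\xi_t\in[-1,1]$ be martingale differences with conditional second moments at most $m_t$, and let $M=\sum m_t\le n$ denote the running sum. For $|\eta|\le1$, the process $\exp(\eta\sum\xi_t-\eta^2M)$ is a supermartingale.

Apply Ville's inequality with $\eta=\pm2^{-i}$, $0\le i<n$. With probability at least $1-2ne^{-\ell}$, at all times and for all these $\eta$, we have $|\sum\xi_t|\le|\eta|M+\ell/|\eta|$. Take $|\eta|=1$ if $M\le\ell$, and $|\eta|\in[\sqrt{\ell/M},2\sqrt{\ell/M})$ otherwise. This gives
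$$\Bigl|\sum\xi_t\Bigr|\le3\beta(M).\tag{9}$$

Let $Z$ be a sum of indicators whose conditional means sum to $M$. Since $3\beta(M)\le M/2+5\ell$, (9) implies
$$M+\ell\le11(Z+\ell),\qquad Z+\ell\le6(M+\ell),\qquad |Z-M|\le10\beta(Z).\tag{10}$$

Let $\mathcal E$ be the event that (9) holds for the following sequences. There are at most $4L$ of them, so $\mathcal E$ fails with probability at most $1/n$.

1. The count $S(e)$, with $M=N(e)w(e)$. Here we also condition on the list and on the second user's clicks above $e$.
2. The count $N(e)$, with $M\ge\alpha H(e)$.
3. The count $Y(j)$, with $M=M_j\ge\alpha^2\sum_\tau I_\tau(j)$ by (2).
4. The sum $X(j)-(1-u(j))Y(j)$. By (2), its increments have mean zero and second moment at most $\mathbb E[\chi(j)+\psi(j)]\le2\mathbb E\psi(j)$. So we take $M=2M_j$.

The first sequence gives $|S-Nw|\le10\beta(S)$. The last two give
$$|X-(1-u)Y|\le3\sqrt{22}\,\beta(Y)\le15\beta(Y).$$
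These are the claimed confidence bounds.

For the widths, (10) gives $\beta(S)\lesssim\sqrt{\ell Nw}+\ell$. With $b'=\ell/(N+\ell)$, it follows that $U-x\lesssim\sqrt{wb'}+b'$; the case $N<\ell$ is trivial because then $b'>\frac12$. Also $N+\ell\ge\alpha(H+1)/11$, so $b'\le11b$. In the same way,
$$\delta\lesssim\sqrt{\ell/(Y+\ell)}\lesssim\sqrt{\ell/(M_j+\ell)}.\qquad∎$$

### Proof of Lemma 3

(a) Let $n_e$ be the number of episodes that list $e$, so that $\sum_ew(e)n_e\le nW$. Summing the widths in Lemma 2 and applying Cauchy–Schwarz gives
$$\sum_t\varepsilon_t\lesssim\sum_e\Bigl(\sqrt{\ell w(e)n_e/\alpha}+\ell^2/\alpha\Bigr)\le\sqrt{\ell LnW/\alpha}+L\ell^2/\alpha.$$
The claim follows from $L\le\sqrt{Ln}$.

(b) Call $e$ *unresolved* if $x(e)<w_i/2$ and $U(e)\ge w_i$. For such an item, Lemma 2 gives
$$U(e)/2<U(e)-x(e)\lesssim\sqrt{U(e)b(e)}+b(e),$$
so $w_i\le U(e)\lesssim b(e)$. Hence each item is listed while unresolved in at most $m\lesssim\ell/(\alpha w_i)$ episodes.

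If $x_i<w_i/2$, at most $i-1$ listed items have $x(e)\ge w_i/2$. There are two cases.

- All listed items have $U(e)\ge w_i$. Then at least $K-i+1$ of them are unresolved. This occurs in at most $Lm/(K-i+1)$ episodes.
- Some listed item has $U(e)<w_i$. Then the $i$ most attractive items are all listed, and one of them is unresolved. This occurs in at most $im$ episodes. ∎

### Proof of Lemma 4

Suppose that $I_t(j)\ge\gamma z_t$ for all $t$, and let $Z_t=\sum_{\tau\le t}z_\tau$. By (2), $\alpha^2I_t(j)\le1\le\ell$. Lemma 2 therefore gives
$$\delta_t(j)\lesssim\alpha^{-1}\sqrt{\ell/(\gamma Z_t)}.$$
Also $\sum_tz_t/\sqrt{Z_t}\le2(\sum_tz_t)^{1/2}$, where terms with $z_t=0$ are omitted. This proves (b), since the bound on $\delta_t(j)$ is then the same for all $j$.

For (a), apply the same estimate to each $j$ separately. Then use Cauchy–Schwarz and $\sum_{t,j}z_t(j)\le nW$. ∎

### Proof of Lemma 5

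The clicks at positions $1,\dots,j$ have the same law in both instances. If there is no click at $j$, the remaining clicks have the same conditional law too.

A click at $j$ has probability at most $w(a_j)$. It is followed by another click with probability $(1-u(j))s$, where $s\le\sum_{k>j}w(a_k)$ is as in Section 3.3. Given that it is followed, the later clicks have a law free of $u(j)$. For the two values $u,u'$ of $u(j)$,
$$\mathrm{kl}\bigl((1-u)s,(1-u')s\bigr)\le\frac{\Delta^2s}{u'(1-u')}\le10\Delta^2s.$$
The chain rule completes the proof. ∎

### Proof of Lemma 6

Work under $u^j$ and write $u^*=\frac34+\Delta$. Let $i=1$ in Family I and $i=2$ in Family II. Define $g=F(\frac34)-G_i(\frac34)$.

In Family I, the probability that a list fails to satisfy the user at $\theta=\frac34$ is
$$\frac{1-u^*w(a_j)}{1-\frac34w(a_j)}\prod_{k=1}^K\bigl(1-\tfrac34w(a_k)\bigr).$$
The first factor decreases in $w(a_j)$. So among lists that do not hit $j$, the best uses the top $K$ items with the second best at $j$. Its reward is $G_1(\frac34)$. By (1),
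$$g=\Delta(w_1-w_2)\prod_{k=3}^K(1-\tfrac34w_k)\ge\Delta/8.$$

In Family II, the optimal failure probability is $\frac12(1-u^*/2)$. A list that is not wasteful and does not hit $j$ fails with probability at least $\frac12\cdot\frac58=1-G_2(\frac34)$, and $g=\Delta/4$. A wasteful list fails with probability at least $\frac58(1-u^*/2)$. Its regret is at least $\frac18(1-u^*/2)\ge\frac1{16}\ge g$. This last computation also holds at $\Delta=0$, that is, under $u^0$.

In both families, $F$ is affine on $[0,\frac34]$, $[\frac34,u^*]$ and $[u^*,1]$, with slopes $s_0\le s_1\le s_2$. It equals $G_i$ on the last interval, so $g=\Delta(s_2-s_1)$. Also $F(1)-F(0)\le u^*s_1+(1-u^*)s_2$. Hence
$$J(u^*)-J(\tfrac34)=\Delta\bigl(F(1)-F(0)-s_1\bigr)\le(1-u^*)g\le g/4.$$
The maximum of $J$ is attained at $\frac34$ or at $u^*$, which proves the bound on $\rho$. Under $u^0$, the only interior breakpoint is $\frac34$. ∎

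### Proof of Lemma 7

Let $p_0=1/(4K)$ and $\Delta=\min\{p_0,\sqrt{L/n}/(10K)\}$. Give two fixed items attraction $\frac14$. Give a uniformly random set $\Gamma$ of $K-2$ other items attraction $p_0+\Delta$, and give the rest attraction $p_0$. Then $\alpha\ge\frac9{16}\cdot\frac12>\frac14$, so the instance belongs to both classes.

Each member of $\Gamma$ missing from a list adds at least $\alpha\Delta$ to its regret. To see this, substitute the missing members one at a time for listed items of attraction $p_0$.

Choose $e$ uniformly from $\Gamma$, and form a reference instance by lowering $w(e)$ to $p_0$. Given $\Gamma\setminus\{e\}$, the item $e$ is uniform among $L-K+1$ items. So in the reference instance it is listed on average at most $n\varphi$ times, where
$$\varphi=\frac K{L-K+1}\le\min\Bigl\{\frac12,\frac{3K}{2L}\Bigr\}.$$
Each listing contributes at most $\mathrm{kl}(p_0,p_0+\Delta)\le8K\Delta^2$ to the divergence between the reference and true histories.

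By Pinsker's and Jensen's inequalities, the average number of listings of $e$ in the true instance is at most
$$n\varphi+n\sqrt{4K\Delta^2n\varphi}\le3n/4.$$
The average regret is therefore at least $\alpha\Delta(K-2)n/4\gtrsim\min\{n,\sqrt{Ln}\}$. ∎
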